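\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newenvironment{examplecont}[1]{\par\medskip\noindent\textit{#1.}\enspace\ignorespaces}{\par\medskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bg}{\mathbf{g}}

\title{The Number of Identified Moments in Short Panels with Binary Regressors}
\author{Claude}
\date{Autonomous unpublished manuscript}

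\begin{document}
\maketitle

\begin{abstract}
We ask how many moments of the random coefficients are identified in a linear panel with $T$ periods and $p$ binary regressors.
Under moment homogeneity and full support, all moments are identified up to an order proportional to $T^22^T$, however large $p$ is.
This rate cannot be improved once $p$ is of order $T^2$.
More generally, for all $p\ge T$, the first order at which identification fails is $T^22^{T+\Theta(T^2/(p+1-T))}$, up to absolute constant factors.
In the shortest panels the answer is exact: one, two, and three periods identify the moments through orders $1$, $5$, and $19$, for every $p\ge T$.
The first unidentified order falls to $2^T$ if the intercept is period specific, and to $T(T+3)/2$ under staggered adoption.
In geometric terms, we find the least degree of a hypersurface that contains the affine span of every $T$ vertices of a cube.
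The lower bound combines a construction of subset sums with an entropy argument.
\end{abstract}

\noindent\textbf{Keywords:} random coefficients; binary regressors; panel data; moment identification; secant varieties; subset sums.\\
\textbf{JEL codes:} C14, C23.

\section{Introduction}\label{sec:intro}

Many regressors in panel data are indicators, such as union status, program participation, or exposure to each of several treatments.
With random coefficients, a cross section of such regressors reveals little.
It identifies the mean of the coefficient vector but not its covariance matrix (Hermann and Holzmann, 2025).
Botosaru and Powell (2026) show that a second period changes this completely when there is one binary regressor, since moments of every order are then identified.
The reason is that two equations suffice to recover the two coefficients of a unit that switches.
Once there are at least as many regressors as periods, no unit's coefficients can be recovered, and identification must stop at some finite order.
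We ask where it stops.

Let $d(T,p)$ be the first order at which some moment is unidentified in a panel with $T$ periods, a random intercept, and $p$ binary regressors with full support.
Let $h=p+1-T\ge1$ be the excess of coefficients over periods.
Our main result is that, for an absolute constant $c>0$,
\[
c\,T^2\,2^{T+cT^2/h}\;\le\; d(T,p)\;\le\; 2\,T^2\,2^{T+T^2/h}.
\]
Adding regressors lowers the threshold from $2^{\Theta(T^2)}$ to the order $T^22^T$, which it reaches when there are about $T^2$ of them.
Further regressors cost at most a constant factor.
A panel of fixed length thus identifies exponentially many orders of moments of a coefficient vector of any dimension.

For $T\le3$ the number of regressors has no effect on the threshold once $p\ge T$.
Two periods identify all means, covariances, and third, fourth, and fifth co-moments of arbitrarily many coefficients.
Three periods identify everything through order nineteen.
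At the next order there are two coefficient distributions, both independent of the regressors, that have different moments and generate the same distribution of the data.

The two factors in $T^22^T$ have different sources.
The factor $2^T$ is the number of time paths open to one regressor.
It survives when each period has its own random intercept, and in that model the threshold is exactly $2^T$.
The factor $T^2$ is the gain from an intercept that is constant over time.
Establishing this gain is the main difficulty.
The analogous statement is false in characteristic two, so it cannot follow from the usual field-independent bounds on zeros of polynomials on grids.
Exponential growth also requires regressors that can switch off as well as on.
Under staggered adoption the threshold is exactly $T(T+3)/2$.

\subsection{Related literature}\label{sec:literature}

We start from the support condition of Botosaru and Powell (2026, Theorem~1).
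It says that the moments of order $r$ are identified exactly when no nonzero form of degree $r$ vanishes on all row spaces of the regressor matrices.
They evaluate this condition for a history of full column rank, for row spaces that are hyperplanes, and for a pair of histories.
They also discuss generic configurations.
Binary histories with $p>T\ge2$ fall under none of these cases, because their row spaces have codimension at least two and overlap heavily.
Hermann and Holzmann (2025) treat $T=1$.
Bodmann, Ehler, and Gr\"af (2018) study moment recovery from designed or generic projections.
Chamberlain (1992), Arellano and Bonhomme (2012), and Graham and Powell (2012) let the coefficients be correlated with the regressors, and use at least as many periods as there are individual coefficients.

The number $d(T,p)$ is the least degree of an equation of the $T$th secant variety of the vertices of the $p$-cube.
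The general lower bound for secant varieties (Simis and Ulrich, 2000; Sturmfels and Sullivant, 2006, Corollary~4.4) gives $d(T,p)\ge T+1$.
The standard bound for polynomials vanishing on a grid (Alon, 1999) improves this to $2^T$, as we note in Lemma~\ref{lem:basic}.
For $p=T$, the threshold counts the hyperplanes spanned by vertices of the cube, a number studied by Aichholzer and Aurenhammer (1996) and known to be $2^{\Theta(T^2)}$.
We know of no earlier determination of the order of $d(T,p)$ for large $p$.

Several devices in the proofs are borrowed.
The perturbation in Lemma~\ref{lem:threshold} is the classical example of distributions with equal projections, which goes back to R\'enyi (1952) and Heppes (1956).
The Vandermonde equations in Propositions~\ref{prop:small} and~\ref{prop:staggered} are those in the Kleitman--Lov\'asz theorem on graph colorings (Lov\'asz, 1994).
Proposition~\ref{prop:few} uses repeated doubling, a familiar way of encoding large integers in zero-one systems (see Alon and V\~u, 1997).
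The proof of Theorem~\ref{thm:subset} fixes variables one at a time, as in Schwartz (1980).
It covers a group by successive translates, as in Erd\H{o}s and R\'enyi (1965), and it uses the fact that a set with small Fourier coefficients smooths any distribution of high entropy, as in Dodis and Smith (2005).

Section~\ref{sec:model} defines the threshold.
Section~\ref{sec:identification} states the main theorem and the exact results.
Section~\ref{sec:lower} develops the lower bound, and Section~\ref{sec:discussion} describes what remains open.
All proofs are in the appendix.

\section{Model and Identification Threshold}\label{sec:model}

\subsection{Binary panel}

For each unit we observe
\begin{equation}\label{eq:model}
Y_t=D_0+\sum_{j=1}^pX_{tj}D_j,\qquad t=1,\ldots,T,
\end{equation}
together with the $T\times p$ matrix $X$.
Equivalently, $Y=WD$, where $W=(\mathbf 1,X)$ and $D=(D_0,\ldots,D_p)'$.
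We call the $j$th column of $X$ the \emph{path} of regressor $j$.
For a multi-index $b$, write $D^b=\prod_jD_j^{b_j}$ and $|b|=\sum_jb_j$.

\begin{assumption}[Moment homogeneity]\label{ass:moment}
At the order $r$ under consideration, $D^b$ is integrable and $\E[D^b\mid W]=\E[D^b]$ almost surely whenever $|b|=r$.
\end{assumption}

\begin{assumption}[Product support]\label{ass:support}
There is a finite set $\cA\subset\R^T$ of paths such that the support of $X$ is $\cA^p$.
\end{assumption}

The leading case is $\cA=\{0,1\}^T$.
Assumption~\ref{ass:support} places no other restriction on the dependence of the regressors across $j$ or $t$.
A moment is \emph{identified} if it has the same value in any two structures that satisfy Assumption~\ref{ass:moment} and give the same distribution of $(Y,W)$.

\subsection{The threshold}

Following Botosaru and Powell (2026), let $\cX$ be the union of the row spaces of the matrices in the support of $W$.
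In model \eqref{eq:model},
\begin{equation}\label{eq:X}
\cX=\Big\{x\in\R^{p+1}:\ \text{for some }\lambda\in\R^T,\ \ x_0=\textstyle\sum_t\lambda_t\ \text{ and }\ x_1,\ldots,x_p\in\{a'\lambda:a\in\cA\}\Big\}.
\end{equation}

\begin{definition}[Threshold]
The threshold is the least degree of a nonzero polynomial that vanishes on $\cX$, and is infinite if there is none.
For $\cA=\{0,1\}^T$ it is denoted by $d(T,p)$.
\end{definition}

Since $\cX$ is a cone, the homogeneous components of a vanishing polynomial also vanish on $\cX$.
It is therefore enough to consider homogeneous polynomials, or forms.

\begin{lemma}[Meaning of the threshold]\label{lem:threshold}
Let $Y=WD$, where $W$ has finite support, and let $|b|=r\ge1$.
\begin{enumerate}[label=(\roman*)]
\item If the monomial $x^b$ occurs in no form of degree $r$ that vanishes on $\cX$, then $\E[D^b]$ is identified.
\item Otherwise, there are two compactly supported distributions for $D$, with $D$ independent of $W$, that give the same distribution of $(Y,W)$ and different values of $\E[D^b]$.
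\end{enumerate}
\end{lemma}

Part (i) restates the support condition of Botosaru and Powell (2026).
Part (ii) shows that neither full independence nor use of the whole outcome distribution can move the threshold.
All moments of order below the threshold are identified, and at each order from the threshold onward some moment is not.
For $p<T$ one binary history has full column rank, so $d(T,p)=\infty$.
From now on we take $p\ge T$ and write
\[
h=p+1-T.
\]

\begin{example}[A running example: two periods]\label{ex:two}
Let $T=p=2$.
The two-dimensional row spaces correspond to the four sides and two diagonals of the unit square.
The product of their equations is
\begin{equation}\label{eq:sextic}
x_1(x_1-x_0)\,x_2(x_2-x_0)\,(x_1-x_2)(x_1+x_2-x_0),
\end{equation}
and Theorem~3 of Botosaru and Powell (2026) gives $d(2,2)=6$.
With a third regressor the row spaces are no longer hyperplanes, and that theorem does not apply.
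The sextic still vanishes, but forms of lower degree that involve more regressors might now vanish as well.
\end{example}

\section{Identification}\label{sec:identification}

\subsection{The order of the threshold}

We begin with two elementary bounds that hold for any set of paths.

\begin{lemma}[Grid and counting bounds]\label{lem:basic}
Under Assumption~\ref{ass:support} with $|\cA|=n\ge2$, the threshold in model \eqref{eq:model} is nonincreasing in $p$ and lies between $n$ and $p\,n^{p/h}$.
\end{lemma}

For binary paths the lower bound is $2^T$, and the upper bound is of order $T^22^T$ at $p=T^2$.
The upper bound compares the number of moments with the number of equations and ignores the overlap among row spaces.
Since the overlap is extensive, one might expect the threshold to be much smaller.
The main theorem shows that, for large $p$, it is smaller by at most a constant factor.

\begin{theorem}[Threshold with binary regressors]\label{thm:main}
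There is an absolute constant $c>0$ such that, for all $p\ge T\ge1$,
\begin{equation}\label{eq:main}
c\,T^2\,2^{T+cT^2/h}\;\le\; d(T,p)\;\le\;2\,T^2\,2^{T+T^2/h}.
\end{equation}
\end{theorem}

The following consequence is immediate.

\begin{corollary}[Any number of regressors]\label{cor:many}
For every $p$, all moments of order less than $cT^22^T$ are identified.
Along any sequence of pairs $(T,p)$ with $p\ge T$, the ratio $d(T,p)/(T^22^T)$ is bounded if and only if $T^2/h$ is bounded.
\end{corollary}

\begin{remark}[Full support is not needed]\label{rem:sparse}
For $r<d(T,p)$, the moments of order $r$ are already identified by the histories in which at most $r$ regressors are ever nonzero.
Indeed, suppose a nonzero form of degree $r$ vanishes on their row spaces.
Choose one of its monomials, and set to zero each $x_j$, $j\ge1$, that is absent from that monomial.
The result is a nonzero form that vanishes on the set $\cX$ for some number $p'\le\min\{p,r\}$ of regressors.
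This contradicts $r<d(T,p)\le d(T,p')$.
For fixed $T$ and $r$, only polynomially many of the $2^{Tp}$ histories are thus required.
\end{remark}

\subsection{Exact values in very short panels}

\begin{proposition}[One, two, and three periods]\label{prop:small}
For every $p\ge T$,
\[
d(1,p)=2,\qquad d(2,p)=6,\qquad d(3,p)=20.
\]
For every $T$, $d(T,p)\le2^{T-1}(2^{T-1}+1)$ when $p\ge2^{T-1}$.
\end{proposition}

The first value is the cross-sectional result of Hermann and Holzmann (2025).
All three values equal $2^{T-1}(2^{T-1}+1)$, which might suggest growth at the rate $4^T$.
Theorem~\ref{thm:main} shows that this pattern does not continue.

\begin{examplecont}{Example~\ref{ex:two} (continued: many regressors)}
No form of degree five vanishes on $\cX$, whatever the number of regressors.
With two periods and a hundred indicators, every co-moment of the $101$ coefficients through order five is identified.
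At order six, the monomial $x_1^4x_2^2$ occurs in \eqref{eq:sextic}, so $\E[D_1^4D_2^2]$ is not identified.
\end{examplecont}

\subsection{Staggered adoption and period-specific intercepts}

Two common variations of the model have exact thresholds for every $T$.
In the first, a regressor that has switched on stays on.

\begin{proposition}[Staggered adoption]\label{prop:staggered}
Let $\cA$ consist of the $T+1$ nondecreasing binary paths.
For every $p\ge T$, the threshold in model \eqref{eq:model} is $T(T+3)/2$.
\end{proposition}

In the second, idiosyncratic errors are absorbed into period-specific intercepts:
\begin{equation}\label{eq:errors}
Y_t=\alpha_t+\sum_{j=1}^pX_{tj}D_j.
\end{equation}
Here $W=(I_T,X)$, and Assumption~\ref{ass:moment} applies to $(\alpha_1,\ldots,\alpha_T,D_1,\ldots,D_p)$.
The intercepts may depend on each other and on the slopes in any way.

\begin{proposition}[Period-specific intercepts]\label{prop:errors}
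Under Assumption~\ref{ass:support} with $|\cA|=n$, the threshold in model \eqref{eq:errors} is $n$ for every $p\ge1$.
A slope moment $\E[D_1^{b_1}\cdots D_p^{b_p}]$ is identified if and only if $b_j<n$ for every $j$.
\end{proposition}

The table collects the thresholds for large $p$.
The highest order at which all moments are identified is one less than the entry.

\begin{center}
\begin{tabular}{@{}llcccc@{}}
\toprule
Paths & Intercept & $T=1$ & $T=2$ & $T=3$ & general $T$\\
\midrule
all binary & constant over time & 2 & 6 & 20 & $\Theta(T^22^T)$\\
all binary & period specific & 2 & 4 & 8 & $2^T$\\
staggered & constant over time & 2 & 5 & 9 & $T(T+3)/2$\\
staggered & period specific & 2 & 3 & 4 & $T+1$\\
\bottomrule
\end{tabular}
\end{center}

\section{Subset sums and the lower bound}\label{sec:lower}

\subsection{Reduction to subset sums}

For a finite list $\bg$ of elements of an abelian group, let $\Sigma(\bg)$ be the set of its subset sums, including zero.
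Define
\[
\cZ(T,p)=\bigcup_{\lambda\in\R^T}\Sigma(\lambda)^p\subseteq\R^p,
\]
and let $d_0(T,p)$ be the least degree of a nonzero polynomial that vanishes on $\cZ(T,p)$.
This is the threshold without an intercept.
An additional period in which all regressors are zero makes $x_0$ in \eqref{eq:X} arbitrary.
With $T+1$ periods, $\cX$ therefore contains $\R\times\cZ(T,p)$, and
\begin{equation}\label{eq:reduce}
d(T+1,p)\ge d_0(T,p).
\end{equation}
When $p$ is close to $T$, a direct construction suffices.

\begin{proposition}[Few excess regressors]\label{prop:few}
For $p>T$, $d_0(T,p)\ge2^{T^2/(12(p-T))}$.
\end{proposition}

The main work is a bound that remains effective for arbitrarily large $p$.

\begin{theorem}[Polynomials vanishing on subset sums]\label{thm:subset}
There are absolute constants $c_0>0$ and $T_0$ such that, for $p>T\ge T_0$,
\[
d_0(T,p)>c_0\,T^2\,2^{T+\lfloor c_0T^2/p\rfloor}.
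\]
\end{theorem}

\begin{remark}[Characteristic two]
In a field of characteristic two, any $T+1$ subset sums of $T$ elements are linearly dependent over $\mathbb F_2$.
The Moore determinant $\det(x_j^{2^i})_{0\le i\le T,\,1\le j\le T+1}$ then vanishes on them, and its degree is $2^{T+1}-1$.
The factor $T^2$ in Theorem~\ref{thm:subset} therefore depends on the field.
\end{remark}

The idea of the proof is as follows.
Given a polynomial, we choose $x_1,x_2,\ldots$ in turn so that it does not vanish.
At step $j$ at most $b_j$ values are forbidden, where $\sum_jb_j$ is at most the degree.
No single $\lambda$ can handle $b_j\ge2^T$, because it has at most $2^T$ subset sums.
We therefore carry along a family of about $2^{\Theta(T^2)}$ vectors $\lambda$, and at each step discard those for which $x_j$ is not a subset sum.
The family is built so that, for large $p$, avoiding $b$ forbidden values costs $O(b/2^T)$ bits of its entropy.
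A stock of order $T^2$ bits then pays for a degree of order $T^22^T$.

\subsection{Three ingredients}

The cost must be proportional to $b$ at every scale.
It must be very small for small $b$, since the number of variables is unlimited, and it must stay under control for $b$ far above $2^T$.
The first lemma provides this range.
For a list $\bg$ in $\Gamma\times\Z^J$, where $\Gamma$ is a finite abelian group, the \emph{fiber} over $z\in\Z^J$ is
\[
B_z=\{\gamma\in\Gamma:(\gamma,z)\in\Sigma(\bg)\},
\]
and its \emph{density} is $|B_z|/|\Gamma|$.

\begin{lemma}[Fibers of graded density]\label{lem:profile}
There is an absolute constant $C_1\ge1$ with the following property.
For every $T\ge1$ there are integers $\kappa_1,J,L$ with $\kappa_1+L\le C_1T^{2/3}$, and a list of $L$ elements of $(\Z/2^{\kappa_1})\times\Z^J$, such that for every $0<\tau\le T^2$ at least $\tau2^{L-\kappa_1}$ fibers have density at least $e^{-C_1\tau}$.
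\end{lemma}

The other two lemmas ensure that a fiber of density $\sigma$ costs $O(\log(1/\sigma))$ bits, whichever members of the family have survived.
For a distribution $\nu$ on a finite group $G$, its \emph{deficit} is $\log_2|G|-H(\nu)$, where $H$ is Shannon entropy in bits.

\begin{lemma}[Translates of a subset-sum set]\label{lem:hit}
Let $k\ge140$ and $0\le\kappa\le k/5$ be integers, and let $G=\Z/2^{k+\kappa}$ and $\Gamma=2^kG$.
There is a list $\bg$ of $k$ elements of $G$ with the following property.
If $B\subseteq\Gamma$ has $|B|/|\Gamma|=\sigma>0$ and $\nu$ has deficit at most $k/40$, then
\[
\nu\big(y-\Sigma(\bg)-B\big)\ge\sigma^6
\]
for at least half of all $y\in G$.
\end{lemma}

\begin{lemma}[Entropy of subset sums]\label{lem:address}
Let $G$ be cyclic of order $M$, a power of two.
Let $u$ be uniform on a set $\cU\subseteq G^m$ with $|\cU|\ge2^{-\Delta}M^m$.
For at least half of all $a\in\{0,1\}^m$, the distribution of $a'u$ has deficit at most $\Delta/m$.
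\end{lemma}

With $m$ and $k$ both proportional to $T$, these two lemmas remain applicable until $mk/40$ bits have been spent.
This product is the source of the factor $T^2$.

\section{Discussion}\label{sec:discussion}

The results concern identification.
Below the threshold, with independent sampling and $\E\|D\|^{2r}<\infty$, the identity-weighted estimator of Botosaru and Powell (2026, Theorem~4) is root-$N$ asymptotically normal, because the regressors are bounded.
We give no bound on its variance, which may be very large at high orders or when the relevant histories are rare.

The constant $c$ obtained from our proof is extremely small.
For panels of ordinary length, the useful numerical statements are Proposition~\ref{prop:small} and the bound $d(T,p)\ge2^T$.
We do not determine the leading constant in $\lim_{p\to\infty}d(T,p)$, or the best constant multiplying $T^2/h$ in the exponent of \eqref{eq:main}.

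Lemma~\ref{lem:basic} also covers regressors with $K$ values.
Taking $n=K^T$ and $h$ near $T^2\log_2K$ places the threshold for large $p$ between $K^T$ and a constant multiple of $T^2K^T\log K$.
We have established the order of the threshold only for $K=2$.

\section{Conclusion}

Binary regressors identify only means in a cross section, but in a panel with $T$ periods they identify moments up to an order proportional to $T^22^T$.
This holds for any number of regressors, and it is the best possible order when there are many.
The exponential factor reflects the number of available paths and is unaffected by period-specific intercepts.
It is lost under staggered adoption, where the number of identified orders grows quadratically.

\appendix
\section{Proofs}\label{app:proofs}

We use the following \emph{grid bound} throughout.
A polynomial that vanishes on $A_1\times\cdots\times A_p$ and has degree less than $|A_j|$ in $x_j$ for each $j$ is zero.
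It follows by induction on $p$ from the one-variable case.

\begin{proof}[Proof of Lemma~\ref{lem:threshold}]
(i) Let $\delta_b=\E[D^b]$.
Assumption~\ref{ass:moment} gives
\[
\E[(\lambda'Y)^r\mid W=w]=\sum_{|b|=r}\binom rb\delta_b\,(w'\lambda)^b .
\]
If two structures with moments $\delta$ and $\tilde\delta$ give the same distribution of the data, the form $\sum_b\binom rb(\delta_b-\tilde\delta_b)x^b$ vanishes on $\cX$.
Its coefficient on $x^b$ is zero by hypothesis.

(ii) Let $P$ be a form of degree $r$ that vanishes on $\cX$ and has coefficient $\pi_b\ne0$ on $x^b$.
Take a smooth compactly supported $\varphi$ with integral one, and put $g=P(\partial)\varphi$.
The Fourier transform of $g$ is a constant multiple of $P\hat\varphi$, so it vanishes on $\cX$, and in particular at zero.
Let $f$ be the uniform density on a box containing the support of $\varphi$.
For small $\varepsilon>0$, both $f+\varepsilon g$ and $f-\varepsilon g$ are densities.
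Their characteristic functions agree at every point $w'\lambda$, so they give the same distribution of $wD$ for every $w$ in the support.
Integration by parts gives $\int x^bg=(-1)^rb!\,\pi_b\ne0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
A polynomial that vanishes on $\cX$ for $p$ regressors still vanishes for $p+1$, when viewed as not depending on $x_{p+1}$.
This proves monotonicity.

Let $P\ne0$ vanish on $\cX$.
For almost every $\lambda$, the $n$ numbers $a'\lambda$ are distinct and $P(\sum_t\lambda_t,\cdot)$ is not the zero polynomial.
By \eqref{eq:X}, this polynomial vanishes on a grid with $n$ points per side, so $\deg P\ge n$.

Forms of degree $r$ make up a space of dimension $\binom{p+r}{r}$.
Vanishing on one row space imposes at most $\binom{T-1+r}{r}$ linear conditions, and there are $n^p$ histories.
For $r=\lfloor p\,n^{p/h}\rfloor$,
\[
\binom{p+r}{r}\Big/\binom{T-1+r}{r}=\prod_{i=T}^p\Big(1+\frac ri\Big)\ge\Big(1+\frac rp\Big)^h>n^p .
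\]
Hence a nonzero form of degree $r$ satisfies all the conditions.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:small}]
Change coordinates to $z_0=x_0$ and $z_j=2x_j-x_0$.
Then $\cX$ becomes $\cS_{p+1}$, where $\cS_q$ is the set of vectors in $\R^q$ whose coordinates all have the form $\sum_t\pm\lambda_t$ for a common $\lambda$.
The signs in the representation of $z_0$ can be absorbed into $\lambda$.
The squared coordinates of such a vector take at most $2^{T-1}$ values.
The product $\prod_{i<j}(z_i^2-z_j^2)$ over any $2^{T-1}+1$ coordinates therefore vanishes on $\cS_{p+1}$.
This proves the general upper bound, and gives $d(1,p)\le2$ and $d(2,p)\le6$ for $p\ge T$.

For $T=p=3$, the set $\cX$ is the union of the hyperplanes corresponding to planes through three vertices of the cube.
There are twenty: six faces, six diagonal planes, and eight planes through the three neighbors of a vertex.
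These account for all $12\cdot4+8=56$ triples of vertices.
A form vanishing on a hyperplane is divisible by its equation, so $d(3,3)=20$.
By monotonicity, $d(3,p)\le20$ for $p\ge3$.

For the lower bounds, let $r=d(T,p)$.
Let $q$ be the least integer such that a nonzero form $P$ of degree $r$ vanishes on $\cS_q$.
Then $q\ge T+1$, because $\cS_q=\R^q$ for $q\le T$.
Substituting $z_j=\pm z_i$ in $P$ gives a form that vanishes on $\cS_{q-1}$, and this form is zero by minimality of $q$.
Thus $P$ is divisible by $\prod_{i<j}(z_i^2-z_j^2)$, and $r\ge q(q-1)$.
This settles $T=1$ and $T=2$.
For $T=3$, either $q\ge5$ and $r\ge20$, or $q=4$ and $r\ge d(3,3)=20$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:staggered}]
The numbers $a'\lambda$ are zero and the tail sums $\sum_{t\ge s}\lambda_t$, $1\le s\le T$.
The tail sums can be chosen freely, and the first is $x_0$.
Thus $\cX$ consists of the vectors for which $x_1,\ldots,x_p$ take at most $T-1$ values outside $\{0,x_0\}$.
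The form
\[
\prod_{1\le j\le T}x_j(x_j-x_0)\prod_{1\le i<j\le T}(x_i-x_j)
\]
vanishes on this set and has degree $T(T+3)/2$.

Conversely, let $r$ be the threshold, and take the least number $p'$ of regressors for which a nonzero vanishing form of degree $r$ exists.
Then $p'\ge T$, since otherwise $\cX$ is the whole space.
By minimality, substituting $x_j=0$, $x_j=x_0$, or $x_j=x_i$ turns this form into zero.
Hence $r\ge2p'+\binom{p'}2\ge T(T+3)/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:errors}]
Now $\cX$ consists of the pairs $(\lambda,x)$ with $x_j\in\{a'\lambda:a\in\cA\}$ for each $j$.
The forms $f_j=\prod_{a\in\cA}(x_j-a'\lambda)$ have degree $n$, are monic in $x_j$, and vanish on $\cX$.
Divide any vanishing polynomial $P$ by $f_1,\ldots,f_p$.
The remainder vanishes on $\cX$ and has degree less than $n$ in each $x_j$.
By the grid bound it is zero for almost every $\lambda$, and hence identically.
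So the $f_j$ generate all vanishing polynomials, and the threshold is $n$.

Setting $\lambda=0$ shows that every monomial of $P$ involving only $x$ is divisible by some $x_j^n$.
Conversely, if $b_j\ge n$, then $x^b$ occurs in the vanishing form $f_j\,x^b/x_j^n$.
Lemma~\ref{lem:threshold} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:few}]
Put $h_0=p-T$.
Consider an $h_0\times p$ matrix $V$ whose first $h_0$ columns are the unit vectors $e_1,\ldots,e_{h_0}$, and whose later columns satisfy
\[
v_j=-\sum_{i\in S_j}v_i\qquad\text{for some }S_j\subseteq\{1,\ldots,j-1\}.
\]
The indicator vectors of the $T$ sets $S_j\cup\{j\}$ are linearly independent and lie in $\ker V$, which has dimension $T$.
They therefore span $\ker V$, and $\ker V\subseteq\cZ(T,p)$.

Given a column $v$, the rule permits the three further columns $-v$, $-v$, and $2v$.
Let $s=\lfloor T/(6h_0)\rfloor$.
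Using $3h_0s$ columns in this way, we obtain $2^ie_l$ for all $0\le i\le s$ and $1\le l\le h_0$.
There remain $T_1=T-3h_0s\ge T/2$ columns.
By binary expansion, each of them can be made the negative of an arbitrary vector in $\{0,\ldots,2^{s+1}-1\}^{h_0}$.

Let $P\ne0$ vanish on $\cZ(T,p)$.
Fix rationally independent $x_{h_0+1},\ldots,x_p$ such that $P$ remains nonzero as a polynomial in $x_1,\ldots,x_{h_0}$.
The equation $Vx=0$ gives $x_l=-\sum_{j>h_0}V_{lj}x_j$ for $l\le h_0$.
As the last $T_1$ entries of row $l$ vary, $x_l$ takes $2^{(s+1)T_1}$ distinct values.
Different rows can be varied separately, so these points form a grid.
Hence $\deg P\ge2^{(s+1)T_1}\ge2^{T^2/(12h_0)}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:profile}]
Let $\rho=2^s$ be the least power of two with $\rho^6\ge2^{25}T^2$, and put $l=\rho^2=O(T^{2/3})$.
Let $\operatorname{wt}(y)$ be the number of ones in the binary expansion of $y$.

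\emph{Sparse fibers.}
In $\Z\times\Z$, take the elements $(2^t,1)$ for $0\le t<l$ and $(0,2^t)$ for $0\le t\le s$.
Their subset sums with second coordinate $z$ have first coordinates
\[
\{0\le y<2^l:\ z-2\rho<\operatorname{wt}(y)\le z\}.
\]
For $|i|\le l/4$,
\[
2^{-l}\binom{l}{l/2+i}\ge(2l)^{-1/2}\prod_{j=1}^{|i|}\Big(1-\frac{2j-1}{l/2+j}\Big)\ge(2l)^{-1/2}e^{-4i^2/l},
\]
where we used $1-x\ge e^{-2x}$ on $[0,2/3]$.
So, for an integer $1\le\theta\le\rho/4$, any $\rho$ consecutive weights within distance $\theta\rho$ of $l/2$ account for a fraction at least $e^{-5\theta^2}$ of $\{0,\ldots,2^l-1\}$.
It follows that the $\theta\rho$ fibers with $l/2\le z<l/2+\theta\rho$ have density at least $e^{-5\theta^2}$.
Moreover, the $\rho$ fibers with $l/2+\rho\le z<l/2+2\rho$ all contain the set $\{y:l/2\le\operatorname{wt}(y)<l/2+\rho\}$, which has density at least $e^{-5}$.

Put $\kappa_1=6l$ and $\Gamma_1=\Z/2^{\kappa_1}$.
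Take six copies of this list, each using its own block of $l$ binary digits of $\Gamma_1$ and its own coordinate of $\Z^6$.
The combined list has $L'=6(l+s+1)$ elements, so $2^{L'-\kappa_1}=2^6\rho^6$.
Its fibers are products of the fibers just described.
At least $\theta^6\rho^6$ of them have density at least $e^{-30\theta^2}$.
At least $\rho^6$ of them contain a common set $B^0$ of density at least $e^{-30}$.

\emph{Nearly full fibers.}
Define $B^i=B^{i-1}+\{0,\gamma_i\}$ recursively, and let $\eta_i$ be the density of the complement of $B^i$.
The average of $\eta_i$ over $\gamma_i\in\Gamma_1$ is $\eta_{i-1}^2$.
We can therefore choose the $\gamma_i$ so that
\[
\eta_i\le\exp(-2^ie^{-30}).
\]
Then $\eta_I=0$ for some $I=O(\log l)$, since a positive density is at least $2^{-6l}$.

For each $1\le i\le I$, introduce a new integer coordinate.
Add to the list the $i+1$ elements $(0,2^t)$, $0\le t<i$, and $(\gamma_i,2^i-1)$, where the first entry lies in $\Gamma_1$ and the second in the new coordinate.
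These elements alone have $2^{i+1}-1$ nonempty fibers, and their fiber over $2^i-1$ is $\{0,\gamma_i\}$.
In total we add $L''=I(I+3)/2$ elements.
Put $L=L'+L''$ and $J=6+I$, and note that $\kappa_1+L=O(T^{2/3})$.

A fiber of the full list is the sum of the corresponding fibers of its parts.
Write $N_0=2^{L-\kappa_1}=2^{6+L''}\rho^6$.
Since $\prod_{i\ge1}(1-2^{-i-1})\ge1/2$, we obtain:
\begin{enumerate}[label=(\alph*)]
\item for each integer $1\le\theta\le\rho/4$, at least $2^{-7}\theta^6N_0$ fibers have density at least $e^{-30\theta^2}$;
\item for each $0\le i\le I$, at least $t_iN_0$ fibers contain a translate of $B^i$, where $t_i=2^{-7-i(i+3)/2}$.
\end{enumerate}
For (a), the new coordinates range over all values with nonempty fibers.
For (b), the $j$th new coordinate is fixed at $2^j-1$ for $j\le i$, and the others range in the same way.

\emph{All scales.}
If $2^{-7}\le\tau\le T^2$, apply (a) with $\theta=\lceil(2^7\tau)^{1/6}\rceil$.
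Then $\theta\le2(2^7T^2)^{1/6}\le\rho/4$ and $30\theta^2\le30\cdot2^{13}\tau$, as required.
If $\tau<2^{-7}$, apply (b) with the largest $i\le I$ for which $t_i\ge\tau$.
If $i=I$, the fibers have density one.
Otherwise $\tau>t_{i+1}$, and
\[
-\ln(1-\eta_i)\le\frac{\eta_i}{1-\eta_i}\le e^{30}\exp(-2^ie^{-30})\le Ct_{i+1}\le C\tau .
\]
Here $C$ is an absolute constant, because $\exp(-2^ie^{-30})/t_{i+1}\to0$ as $i\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hit}]
\emph{Choice of the list.}
Let $M=|G|$.
For $0\le t<k$, put $g_t=2^to_t$, where the $o_t$ are independent uniform odd residues modulo $M$.
The $2^k$ subset sums are distinct modulo $2^k$, as one sees from the least index at which two subsets differ.
Thus $\Sigma(\bg)$ meets each coset of $\Gamma$ exactly once.
The uniform distribution $\mu_0$ on $\Sigma(\bg)$ has Fourier coefficients satisfying
\[
|\hat\mu_0(\xi)|=\prod_{t=0}^{k-1}|\cos(\pi\xi g_t/M)|.
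\]
Let $0<\xi<M$, and let $2^v$ be the largest power of two dividing $\xi$.
If $v\ge\kappa$, the factor with $t=k+\kappa-v-1$ is zero.
If $v<\kappa$, then $\xi g_t/M$ is uniform modulo one on the odd multiples of $2^{-j}$, where $j=k+\kappa-v-t\ge2$.
In the identity
\[
\cos^4(\pi x)=\tfrac38+\tfrac12\cos(2\pi x)+\tfrac18\cos(4\pi x),
\]
the second term then has mean zero and the third has nonpositive mean.
By independence,
\[
\E\sum_{\xi\ne0}|\hat\mu_0(\xi)|^4\le M(3/8)^k=2^\kappa(3/4)^k\le2^{-k/5},
\]
since $(3/4)^5<1/4$.
Fix $\bg$ with $|\hat\mu_0(\xi)|\le2^{-k/20}$ for all $\xi\ne0$.

The set $F=\Sigma(\bg)+B$ has density $\sigma$ in $G$.
Its uniform distribution $\mu$ is the convolution of $\mu_0$ with the uniform distribution on $B$, so also $|\hat\mu(\xi)|\le2^{-k/20}$ for $\xi\ne0$.

\emph{The case $\sigma\ge3/4$.}
The average of $1-\nu(y-F)$ over $y$ is $1-\sigma$.
By Markov's inequality, at least half of all $y$ satisfy $\nu(y-F)\ge2\sigma-1$.
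On $[3/4,1]$ we have $2\sigma-1\ge\sigma^3\ge\sigma^6$.

\emph{The case $\sigma<3/4$.}
Let $\phi=M\nu$.
The deficit of $\nu$ is the $\nu$-expectation of $\log_2\phi$.
The negative part of $\log_2\phi$ has $\nu$-expectation at most $\max_{0<x<1}x\log_2(1/x)<1$.
Its positive part therefore has $\nu$-expectation at most $k/40+1$, and
\[
\nu\{\phi>2^{k/20+2}\}\le1/2.
\]
Put $\phi_1=\phi\,1\{\phi\le2^{k/20+2}\}$.
Under the uniform distribution on $G$, the mean of $\phi_1$ lies in $[1/2,1]$, and its second moment is at most $2^{k/20+2}$.
The function $\psi(y)=\sum_x\mu(x)\phi_1(y-x)$ has the same mean.
By Parseval's identity its variance is at most $2^{-k/10}\,2^{k/20+2}$.
Chebyshev's inequality shows that $\psi(y)<1/4$ for a fraction at most $2^{6-k/20}\le1/2$ of all $y$.
For the remaining $y$,
\[
\nu(y-F)\ge\sigma\psi(y)\ge\sigma/4\ge\sigma^6 . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:address}]
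Suppose more than $2^{m-1}$ vectors $a$ give a deficit above $\Delta/m$.
They do not lie in a proper subspace of $\mathbb F_2^m$, so they include a basis $a_1,\ldots,a_m$.
The integer matrix with these rows has odd determinant, and hence $u\mapsto(a_1'u,\ldots,a_m'u)$ is a bijection of $G^m$.
Subadditivity of entropy gives the contradiction
\[
m\log_2M-\Delta\le H(u)\le\sum_{i=1}^mH(a_i'u)<m\log_2M-\Delta . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:subset}]
\emph{Parameters.}
Take $C_1,\kappa_1,J,L$ from Lemma~\ref{lem:profile}, and set
\[
c_0=\frac1{360(6+144C_1)},\qquad \kappa_0=\lfloor c_0T^2/p\rfloor,\qquad \kappa=\kappa_0+\kappa_1,
\]
\[
R=\lceil\log_2T\rceil+1,\qquad m=\lfloor T/2\rfloor,\qquad k=T-m-L-R .
\]
Since $\kappa_0\le c_0T$ and $\kappa_1+L+R=o(T)$, there is an absolute $T_0$ such that $T\ge T_0$ implies
\[
m,k\ge T/3,\qquad k\ge140,\qquad \kappa\le k/5.
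\]
Let $G$, $\Gamma$, and $\bg$ be as in Lemma~\ref{lem:hit}, and put $M=|G|=2^{k+\kappa}$.
Identify $\Z/2^{\kappa_1}$ with the subgroup of $\Gamma$ of that order.
The fibers $B_z$ of Lemma~\ref{lem:profile} become subsets of $\Gamma$, and their densities are multiplied by $2^{-\kappa_0}$.
For $y\in G$, write $\bar y$ for its representative in $\{0,\ldots,M-1\}$.

\emph{The family.}
Using rationally independent real numbers, identify $\Z^m\times\Z\times\Z^J$ with an additive subgroup of $\R$.
For $u\in G^m$, let $\lambda(u)\in\R^T$ be the following list of $m+k+L+R=T$ elements:
\begin{align*}
&(e_i,\bar u_i,0) &&\text{for }1\le i\le m,\\
&(0,\bar g_t,0) &&\text{for }0\le t<k,\\
&(0,\bar\gamma,z) &&\text{for each element $(\gamma,z)$ of the list in Lemma~\ref{lem:profile}},\\
&(0,2^tM,0) &&\text{for }0\le t<R.
\end{align*}
Let $a\in\{0,1\}^m$, $y\in G$, $z\in\Z^J$, and let $v$ be an integer with $2^{R-1}\le v<2^R$.
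We claim that
\begin{equation}\label{eq:member}
a'u\in y-\Sigma(\bg)-B_z\quad\Longrightarrow\quad(a,\bar y+vM,z)\in\Sigma(\lambda(u)).
\end{equation}
Indeed, the hypothesis gives a subset of the first three groups of elements with sum $(a,\bar y+v'M,z)$ for some integer $v'$.
The middle coordinate is a sum of at most $T$ numbers in $[0,M)$, so $0\le v'<T\le2^{R-1}$.
Then $0\le v-v'<2^R$, and the last group supplies $(0,(v-v')M,0)$.

\emph{One step.}
Suppose that $\cU\subseteq G^m$ has $|\cU|\ge2^{-mk/40}M^m$, and let $0<\tau\le T^2$.
We show that at least $\tau2^{T+\kappa_0-3}$ real numbers $x$ satisfy
\begin{equation}\label{eq:step}
\big|\{u\in\cU:x\in\Sigma(\lambda(u))\}\big|\ge2^{-6\kappa_0-9C_1\tau}\,|\cU|.
\end{equation}
Let $u$ be uniform on $\cU$.
By Lemma~\ref{lem:address}, at least $2^{m-1}$ vectors $a$ give $a'u$ a deficit at most $k/40$.
By Lemma~\ref{lem:profile}, at least $\tau2^{L-\kappa_1}$ points $z$ give $B_z$ a density $\sigma\ge2^{-\kappa_0}e^{-C_1\tau}$ in $\Gamma$.
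For each such pair $(a,z)$, Lemma~\ref{lem:hit} provides at least $M/2$ elements $y$ for which the hypothesis of \eqref{eq:member} has probability at least
\[
\sigma^6\ge2^{-6\kappa_0-9C_1\tau}.
\]
Finally there are $2^{R-1}$ choices of $v$.
The resulting numbers $x=(a,\bar y+vM,z)$ are distinct and satisfy \eqref{eq:step}.
There are at least
\[
2^{m-1}\cdot\tau2^{L-\kappa_1}\cdot2^{k+\kappa-1}\cdot2^{R-1}=\tau2^{T+\kappa_0-3}
\]
of them.

\emph{Choosing the point.}
Let $P$ be a nonzero polynomial in $x_1,\ldots,x_p$ of degree at most $c_0T^22^{T+\kappa_0}$.
Put $P_p=P$.
For $j=p,\ldots,1$, let $b_j$ be the degree of $P_j$ in $x_j$, and let $P_{j-1}(x_1,\ldots,x_{j-1})$ be the coefficient of $x_j^{b_j}$ in $P_j$.
Then $P_0$ is a nonzero constant and $x^b$ is a monomial of $P$.
Define $\tau_j=16b_j2^{-T-\kappa_0}$.
Since $\sum_jb_j\le\deg P$, we have $\sum_j\tau_j\le16c_0T^2\le T^2$, and
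\begin{equation}\label{eq:budget}
\sum_{j=1}^p(6\kappa_0+9C_1\tau_j)\le(6+144C_1)c_0T^2=\frac{T^2}{360}\le\frac{mk}{40}.
\end{equation}

Starting from $\cU_0=G^m$, we choose numbers $x_j$ and sets $\cU_j\subseteq\cU_{j-1}$ such that
\[
P_j(x_1,\ldots,x_j)\ne0,\qquad x_j\in\Sigma(\lambda(u))\ \text{ for all }u\in\cU_j,\qquad |\cU_j|\ge2^{-6\kappa_0-9C_1\tau_j}|\cU_{j-1}|.
\]
Suppose this has been done through step $j-1$.
Then $P_j(x_1,\ldots,x_{j-1},\cdot)$ is a nonzero polynomial of degree $b_j$.
If $b_j=0$, take $x_j=0$ and $\cU_j=\cU_{j-1}$.
Otherwise, \eqref{eq:budget} gives $|\cU_{j-1}|\ge2^{-mk/40}M^m$.
So at least $\tau_j2^{T+\kappa_0-3}=2b_j$ numbers satisfy \eqref{eq:step} with $\cU=\cU_{j-1}$ and $\tau=\tau_j$.
At most $b_j$ of them are roots.
Take $x_j$ to be any of the others, and let $\cU_j$ be the set on the left of \eqref{eq:step}.

The set $\cU_p$ is nonempty.
For any $u\in\cU_p$, the point $(x_1,\ldots,x_p)$ lies in $\Sigma(\lambda(u))^p\subseteq\cZ(T,p)$, and $P$ does not vanish there.
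\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper bound.}
Since $p=h+T-1$, Lemma~\ref{lem:basic} with $n=2^T$ gives
\[
d(T,p)\le p\,2^{T+T(T-1)/h}.
\]
This suffices for $p\le T^2$.
For $p>T^2$, monotonicity gives $d(T,p)\le d(T,T^2)\le2T^22^T$.

\emph{Lower bound.}
Put $S=T-1$, so that $h=p-S$, and suppose first that $S\ge\max\{T_0,4\}$.
By \eqref{eq:reduce}, $d(T,p)\ge d_0(S,p)$.
If $h<S/48$, then $S^2/(24h)>2S$, and Proposition~\ref{prop:few} gives
\[
d_0(S,p)\ge2^{2S+S^2/(24h)}\ge S^2\,2^{S+S^2/(24h)}.
\]
If $h\ge S/48$, then $p\le49h$, and Theorem~\ref{thm:subset} gives
\[
d_0(S,p)\ge\frac{c_0}{2}\,S^2\,2^{S+c_0S^2/(49h)}.
\]
Since $S\ge T/2$, the lower bound in \eqref{eq:main} holds in both cases with $c=c_0/196$.
Only finitely many values of $T$ remain.
Because $d(T,p)\ge1$ and $h\ge1$, they are covered by decreasing $c$.
\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
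\small
\item Aichholzer, O., and F. Aurenhammer (1996). Classifying hyperplanes in hypercubes. \emph{SIAM Journal on Discrete Mathematics} 9.
\item Alon, N. (1999). Combinatorial Nullstellensatz. \emph{Combinatorics, Probability and Computing} 8.
\item Alon, N., and V. H. V\~u (1997). Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. \emph{Journal of Combinatorial Theory, Series A} 79.
\item Arellano, M., and S. Bonhomme (2012). Identifying distributional characteristics in random coefficients panel data models. \emph{Review of Economic Studies} 79.
\item Bodmann, B. G., M. Ehler, and M. Gr\"af (2018). From low- to high-dimensional moments without magic. \emph{Journal of Theoretical Probability} 31.
\item Botosaru, I., and J. L. Powell (2026). Moments of random coefficients in short panels. arXiv:2608.31085.
\item Chamberlain, G. (1992). Efficiency bounds for semiparametric regression. \emph{Econometrica} 60.
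\item Dodis, Y., and A. Smith (2005). Correcting errors without leaking partial information. \emph{Proceedings of the 37th ACM Symposium on Theory of Computing}.
\item Erd\H{o}s, P., and A. R\'enyi (1965). Probabilistic methods in group theory. \emph{Journal d'Analyse Math\'ematique} 14.
\item Graham, B. S., and J. L. Powell (2012). Identification and estimation of average partial effects in ``irregular'' correlated random coefficient panel data models. \emph{Econometrica} 80.
\item Heppes, A. (1956). On the determination of probability distributions of more dimensions by their projections. \emph{Acta Mathematica Academiae Scientiarum Hungaricae} 7.
\item Hermann, P., and H. Holzmann (2025). Bounded support in linear random coefficient models: Identification and variable selection. \emph{Econometric Theory}; arXiv:2107.03245.
\item Lov\'asz, L. (1994). Stable sets and polynomials. \emph{Discrete Mathematics} 124.
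\item R\'enyi, A. (1952). On projections of probability distributions. \emph{Acta Mathematica Academiae Scientiarum Hungaricae} 3.
\item Schwartz, J. T. (1980). Fast probabilistic algorithms for verification of polynomial identities. \emph{Journal of the ACM} 27.
\item Simis, A., and B. Ulrich (2000). On the ideal of an embedded join. \emph{Journal of Algebra} 226.
\item Sturmfels, B., and S. Sullivant (2006). Combinatorial secant varieties. \emph{Pure and Applied Mathematics Quarterly} 2; arXiv:math/0506223.
\end{list}

\end{document}
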